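# A Short Proof of the Regret Bound for Sequential Normalized Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the sequential normalized maximum likelihood (SNML) strategy for predicting individual sequences under log loss. Kotłowski and Grünwald (2011) showed that its regret against a $k$-dimensional exponential family, with natural parameter in a compact convex set, is at most $(k/2)\log n+O(1)$, uniformly over all data sequences. We give a short, elementary proof under the same assumptions. It bounds the unnormalized SNML prediction by one pointwise inequality, valid for every outcome and every round, and then integrates. The proof needs no truncation of the outcome space and no separate treatment of early rounds, and it gives an explicit $O(1)$ term.

## 1 Introduction

In online density estimation, a forecaster who has seen $x^{n-1}=x_1,\ldots,x_{n-1}$ announces a density $P(\cdot\mid x^{n-1})$ and then pays $-\log P(x_n\mid x^{n-1})$. Nothing is assumed about how the outcomes are produced. The *regret* is the amount by which the total payment exceeds that of the best distribution in a given model, chosen in hindsight.

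For a $k$-dimensional exponential family, restricted to a compact convex parameter set with nonempty interior, the smallest possible worst-case regret is $\frac k2\log n+O(1)$. Normalized maximum likelihood attains it, but needs the horizon in advance (Shtarkov, 1987, Rissanen, 1996). The SNML strategy (Rissanen and Roos, 2007, Roos and Rissanen, 2008) needs no horizon. It weights each candidate outcome by the maximized likelihood of the past extended by that outcome. The main result of Kotłowski and Grünwald (2011, Theorem 4) is that SNML also has regret at most $\frac k2\log n+O(1)$, even for unbounded data.

We reprove this result as Theorem 2. The regret of SNML is the sum of the logarithms of its normalizing constants, so it suffices to bound the $n$-th constant by $1+\frac{k}{2n}+O(n^{-2})$. This constant has the form $\int P_\theta(x)e^{g(x)}\,dx$, where $\theta$ is the current maximum likelihood (ML) estimate and $g(x)\ge0$ is the log-likelihood gained by refitting after seeing $x$. The obstacle is that $g$ is unbounded, so the remainder in the expansion of $e^g$ is not uniformly small. However, the remainder is at most $\frac12g^2e^g$, and $P_\theta e^g$ never exceeds the upper envelope of the densities in the model. Since $g$ is bounded by a quadratic divided by $n$, four moments of this envelope are enough.

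**Related Work** The only earlier proof for general exponential families that we know of is that of Kotłowski and Grünwald (2011). It splits the integral at radius $n^\alpha$, with $\alpha<1/4$, and controls the outer part by a tail lemma. On the inner part it introduces a surrogate sample mean and its Bregman projection, expands the KL divergence on an enlarged compact set of mean values, and applies Hoeffding's lemma. These steps require large $n$, so the early rounds are handled through the finiteness of the minimax regret. We keep three ingredients of that proof: the telescoping of the regret, the first-order optimality condition, and the trace calculation that produces $k$. The remaining steps are replaced by a short moment lemma and a direct calculation in the natural parameterization.

Our other tools are also familiar. Dominating an exponential family by finitely many of its members is a classical device (see Brown, 1986). Bounding the movement of an optimizer by strong convexity is standard in the analysis of "follow the leader" (Cesa-Bianchi and Lugosi, 2006). Mourtada and Gaïffas (2019) use stability under an added sample to analyze a close relative of SNML in specific models. The leading term of our pointwise bound has the form of the "squashed" or "flattened" ML prediction of Grünwald and Kotłowski (2010) and Kotłowski et al. (2010). The idea of playing each round as if it were the last goes back to Takimoto and Warmuth (2000).

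Section 2 fixes the setting, and Section 3 contains the whole proof. Section 4 gives two examples, and Section 5 concludes.

## 2 Notation and Definitions

### 2.1 Exponential Family

Let $\mathcal X$ be an outcome space with a base measure $dx$, such as Lebesgue or counting measure. We consider densities

$$P_\theta(x)=e^{\theta^T\phi(x)-\psi(\theta)}h(x),\qquad \psi(\theta)=\log\int e^{\theta^T\phi(x)}h(x)\,dx,$$

with $\phi:\mathcal X\to\mathbb R^k$. Outcomes with $h(x)=0$ have density zero under the whole model, and we remove them from $\mathcal X$. The family is *regular*, meaning that $\Theta=\{\theta:\psi(\theta)<\infty\}$ is open, and its representation is *minimal*.

We use only the following textbook facts (Barndorff-Nielsen, 1978). The function $\psi$ is infinitely differentiable on $\Theta$. For every $\theta\in\Theta$, all moments of $\phi$ under $P_\theta$ are finite, and

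$$\mu(\theta):=\nabla\psi(\theta)=\mathbb E_\theta[\phi],\qquad I(\theta):=\nabla^2\psi(\theta)=\mathrm{Cov}_\theta(\phi),$$

where $I(\theta)$ is positive definite.

The model is $\{P_\theta:\theta\in\Theta_0\}$, with $\Theta_0\subset\Theta$ nonempty, compact and convex. Because $I^{-1}$ is smooth on $\Theta$, it is bounded and Lipschitz on $\Theta_0$. Thus there are finite $A$ and $L$ such that

$$\|I(\theta)^{-1}\|\le A,\qquad \|I(\theta)^{-1}-I(\theta')^{-1}\|\le L\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in\Theta_0. \tag{1}$$

Here $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

### 2.2 Sequential Prediction

Write $P_\theta(x^n)=\prod_{i=1}^nP_\theta(x_i)$, and let $S(x^n)=\max_{\theta\in\Theta_0}P_\theta(x^n)$. A point of $\Theta_0$ attaining this maximum is an *ML estimate* for $x^n$. For the empty sequence, $S(x^0)=1$ and every point of $\Theta_0$ is an ML estimate. A strategy $P$ has regret

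$$\mathcal R(P;x^n)=\log S(x^n)-\sum_{i=1}^n\log P(x_i\mid x^{i-1}).$$

The SNML strategy is

$$P_{\rm SNML}(x\mid x^{n-1})=\frac{Q_n(x)}{Z_n},\qquad Q_n(x)=\frac{S(x^{n-1},x)}{S(x^{n-1})},\qquad Z_n=\int Q_n(x)\,dx,$$

where the dependence of $Q_n$ and $Z_n$ on $x^{n-1}$ is suppressed. Finally, the *envelope* of the model is $M(x)=\max_{\theta\in\Theta_0}P_\theta(x)$. All these maxima are measurable, since they equal suprema over a countable dense subset of $\Theta_0$.

## 3 Regret Bound for the SNML Strategy

The product $\prod_{i=1}^nQ_i(x_i)$ telescopes to $S(x^n)$, and therefore

$$\mathcal R(P_{\rm SNML};x^n)=\sum_{i=1}^n\log Z_i. \tag{2}$$

Also, the maximum of a product of positive functions is at most the product of their maxima, so

$$Q_n(x)\le M(x). \tag{3}$$

The only preparation we need is that the envelope has finite moments. The case $r=0$ also shows that $Z_n<\infty$, so that SNML is well defined.

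**Lemma 1** *For every $r\ge0$,*

$$m_r:=\sup_{\theta\in\Theta_0}\int\|\phi(x)-\mu(\theta)\|^r M(x)\,dx<\infty .$$

**Proof:** As $\Theta_0$ is compact and $\Theta$ is open, finitely many closed cubes contained in $\Theta$ cover $\Theta_0$. Let $V$ be the set of their vertices. A linear function on a cube is maximized at a vertex, so for every $\theta\in\Theta_0$,

$$P_\theta(x)\le e^{-\psi(\theta)}\sum_{v\in V}e^{v^T\phi(x)}h(x)=\sum_{v\in V}e^{\psi(v)-\psi(\theta)}P_v(x).$$

Since $\psi$ is bounded on $\Theta_0$, the envelope $M$ is at most a constant times $\sum_{v\in V}P_v$. The claim follows because $\mu$ is bounded on $\Theta_0$ and $\phi$ has finite moments under each $P_v$. ■

**Theorem 2** *In the setting of Section 2, let $C=ALm_3+A^2m_4/8$, a finite constant depending only on the family and on $\Theta_0$. For every $n\ge1$ and every data sequence,*

$$Z_n\le1+\frac{k}{2n}+\frac{C}{n^2}\qquad\text{and}\qquad \mathcal R(P_{\rm SNML};x^n)\le\frac k2\log n+\frac k2+2C .$$

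**Proof:** Fix $x^{n-1}$ and an ML estimate $\theta$ for it. Given $x\in\mathcal X$, let $\theta+u$ be an ML estimate for $(x^{n-1},x)$, and put

$$y=\phi(x)-\mu(\theta),\qquad g=\log P_{\theta+u}(x^{n-1},x)-\log P_\theta(x^{n-1},x).$$

By these definitions, $g\ge0$ and $Q_n(x)=P_\theta(x)e^g$.

We first bound $g$. The function $\eta\mapsto\log P_\eta(x^{n-1},x)$ has Hessian $-nI(\eta)$, and its gradient at $\theta$ is $\nabla_\theta\log P_\theta(x^{n-1})+y$. Since $\theta$ maximizes the likelihood of $x^{n-1}$ over the convex set $\Theta_0$, we have $u^T\nabla_\theta\log P_\theta(x^{n-1})\le0$. Taylor's theorem therefore gives a point $\xi\in\Theta_0$ between $\theta$ and $\theta+u$ with

$$0\le g\le u^Ty-\frac n2u^TI(\xi)u\le\frac{y^TI(\xi)^{-1}y}{2n}\le\frac{A\|y\|^2}{2n}, \tag{4}$$

where the third inequality comes from completing the square. By (1) and the first two inequalities of (4),

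$$\frac{n}{2A}\|u\|^2\le\frac n2u^TI(\xi)u\le\|u\|\,\|y\|.$$

Hence $\|\xi-\theta\|\le\|u\|\le2A\|y\|/n$. The Lipschitz bound in (1) now lets us replace $I(\xi)^{-1}$ by $I(\theta)^{-1}$ in (4):

$$g\le\frac{y^TI(\theta)^{-1}y}{2n}+\frac{AL\|y\|^3}{n^2}. \tag{5}$$

Next we bound $Q_n$. For $g\ge0$ we have $e^g\le1+g+\frac12g^2e^g$. Multiplying by $P_\theta(x)$ and using $P_\theta(x)e^g=Q_n(x)\le M(x)$ from (3), we obtain

$$Q_n(x)\le P_\theta(x)(1+g)+\tfrac12g^2M(x).$$

Bound $g$ by (5) and $g^2$ by (4). Since $P_\theta\le M$, this yields

$$Q_n(x)\le P_\theta(x)\left(1+\frac{y^TI(\theta)^{-1}y}{2n}\right)+\frac{M(x)}{n^2}\left(AL\|y\|^3+\frac{A^2}{8}\|y\|^4\right). \tag{6}$$

Inequality (6) holds for every $x$, and $\theta$ does not depend on $x$. Moreover,

$$\mathbb E_\theta\big[y^TI(\theta)^{-1}y\big]=\mathrm{Tr}\big(I(\theta)^{-1}\mathrm{Cov}_\theta(\phi)\big)=k.$$

Integrating (6) thus gives $Z_n\le1+\frac{k}{2n}+\frac{C}{n^2}$. Finally, by (2) and $\log z\le z-1$,

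$$\mathcal R(P_{\rm SNML};x^n)\le\sum_{i=1}^n\left(\frac{k}{2i}+\frac{C}{i^2}\right)\le\frac k2(1+\log n)+2C. \qquad ■$$

## 4 Examples

The two examples below are not needed for the proof. The first shows that (4) is sharp, and the second that convexity cannot be dropped.

### 4.1 Gaussian Distribution, Fixed Variance

For $P_\theta=N(\theta,\mathrm{Id})$ on $\mathbb R^k$, the matrix $I(\theta)$ is the identity, so (4) gives $g\le\|y\|^2/(2n)$. For $n\ge2$ we can integrate this directly:

$$Z_n\le\mathbb E_\theta\, e^{\|y\|^2/(2n)}=\left(\frac{n}{n-1}\right)^{k/2}.$$

The regret is therefore at most $\frac k2\log n+\log Z_1$ for every compact convex $\Theta_0$. The per-round bound $\frac k2\log\frac n{n-1}$ equals the exact value for the unrestricted family (Kotłowski and Grünwald, 2011, Section 5.3).

### 4.2 Two Exponential Distributions

The convexity assumption concerns the natural parameter, and convexity of the set of mean values is no substitute for it. Let $x$ consist of two independent exponential variables. Restrict their means $(\mu_1,\mu_2)$ to the triangle with vertices $a=(1,3)$, $b=(3,1)$ and $(3,3)$. The corresponding set of natural parameters is compact, so (2), (3) and Lemma 1, which do not use convexity, still hold.

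Suppose every outcome equals $(\frac12,\frac12)$. The loss per outcome is then $f(\mu_1)+f(\mu_2)$, where $f(t)=\log t+\frac1{2t}$. This function is increasing and concave on $[1,3]$, so both $a$ and $b$ maximize the likelihood in every round. Writing $P_a$ and $P_b$ for the densities with these means, we get $Q_n\ge\max\{P_a,P_b\}$. Hence

$$Z_n\ge c:=\int\max\{P_a(x),P_b(x)\}\,dx>1,$$

and the regret is at least $n\log c$.

## 5 Conclusions and Further Work

The $\frac k2\log n+O(1)$ regret bound for SNML follows by integrating the pointwise inequality (6). Its first term is the ML density with a quadratic correction, and has mass exactly $1+\frac k{2n}$. Its second term has mass at most $C/n^2$.

Compactness of $\Theta_0$ was used only for the existence of ML estimates, the constants in (1), and Lemma 1. Kotłowski and Grünwald (2011) asked whether it can be dropped when the first few rounds are not counted. Our argument does not settle this, since the envelope of an unrestricted family is often not integrable.

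## References

O. E. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory.* Wiley, 1978.

L. D. Brown. *Fundamentals of Statistical Exponential Families.* Institute of Mathematical Statistics, 1986.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

P. Grünwald and W. Kotłowski. Prequential plug-in codes that achieve optimal redundancy rates even if the model is wrong. In *IEEE International Symposium on Information Theory*, 2010. arXiv:1002.0757.

W. Kotłowski and P. Grünwald. Maximum likelihood vs. sequential normalized maximum likelihood in on-line density estimation. In *Conference on Learning Theory*, 2011.

W. Kotłowski, P. Grünwald, and S. de Rooij. Following the flattened leader. In *Conference on Learning Theory*, 2010.

J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. arXiv:1912.10784, 2019.

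J. Rissanen. Fisher information and stochastic complexity. *IEEE Transactions on Information Theory*, 42(1):40–47, 1996.

J. Rissanen and T. Roos. Conditional NML universal models. In *Information Theory and Applications Workshop*, pages 337–341, 2007.

T. Roos and J. Rissanen. On sequentially normalized maximum likelihood models. In *Workshop on Information Theoretic Methods in Science and Engineering*, 2008.

Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3):175–186, 1987.

E. Takimoto and M. Warmuth. The last-step minimax algorithm. In *Conference on Algorithmic Learning Theory*, 2000.
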